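\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Kinf}{\mathcal{K}_{\mathrm{inf}}}

\title{A Short Proof of the Bound on the Cumulant Generating\\
Function of Dirichlet Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

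\begin{abstract}
Perrault et al.\ proved that the cumulant generating function (CGF) of a
Dirichlet process (DP) $X\sim\DP(\alpha\nu_0)$ at a function $f$ is at most
$\sup_\nu\big(\int f\,d\nu-\alpha\KL{\nu_0}{\nu}\big)$. Their proof combines a
superadditivity inequality with large deviation theory. We show that one
explicit measure $\nu$ already gives the bound: the mean of $X$ under the law
tilted by $\exp(\int f\,dX)$. The proof applies Jensen's inequality to the
classical Markov--Krein identity, whose short derivation is included. It uses
no asymptotics in $\alpha$, no optimization and no topology. With conditioning
in place of tilting, the same computation gives the known confidence regions
for sums of independent DPs.
\end{abstract}

\section{Introduction}

The Dirichlet process (DP) of Ferguson \cite{ferguson} is a random probability
measure whose values on any finite partition form a Dirichlet vector. It is the
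standard prior of nonparametric Bayesian statistics, and its concentration is
needed in the analysis of posterior sampling algorithms.

We first fix the notation. Let $\Omega$ be a measurable space and
$\cM_1(\Omega)$ the set of probability measures on it. We write
$\mu(f)\triangleq\int f\,d\mu$. The Kullback--Leibler (KL) divergence is
\[
\KL{\nu_0}{\nu}\triangleq
\begin{cases}
\nu_0\big(\log\frac{d\nu_0}{d\nu}\big)&\text{if }\nu_0\ll\nu,\\
\infty&\text{otherwise.}
\end{cases}
\]
Let $\alpha>0$ and $\nu_0\in\cM_1(\Omega)$. For a random probability measure $X$
on $\Omega$, the notation $X\sim\DP(\alpha\nu_0)$ means that
\[
(X(B_1),\dots,X(B_k))\sim\Dir(\alpha\nu_0(B_1),\dots,\alpha\nu_0(B_k))
\]
whenever $B_1,\dots,B_k$ is a measurable partition of $\Omega$. Coordinates with
parameter $0$ vanish almost surely. The underlying probability and expectation
are $\PP$ and $\E$.

As $\alpha\to\infty$, the DP on a compact metric space obeys a large deviation
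principle (LDP) with rate function $\KL{\nu_0}{\cdot}$ \cite{lynch,ganesh}.
Perrault, Belomestny, M\'enard, Moulines, Naumov, Tiapkin and Valko
\cite[Theorem~3.3]{source} found a counterpart for the cumulant generating
function (CGF) that holds for every $\alpha>0$. For $\Omega$ compact metric and
$f$ continuous, it reads
\begin{equation}\label{eq:goal}
\log\E\big[e^{X(f)}\big]\le
\sup_{\nu\in\cM_1(\Omega)}\big(\nu(f)-\alpha\KL{\nu_0}{\nu}\big).
\end{equation}
They first prove that $\alpha\mapsto\log\E[e^{\alpha X(f)}]$ is superadditive.
This step compares moments of all orders, using a random reduction to nested
sets, a formula for mixed moments and an induction on sums over subsets. They
then conclude with Fekete's lemma, Varadhan's lemma and the LDP. We know of no
other published proof of \eqref{eq:goal}. The later papers
\cite{perrault1,perrault2} sharpen the related bounds on tail probabilities.

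The closest earlier argument concerns the Beta distribution. In proving the KL
tail bound of \cite{dumbgen}, D\"umbgen and Wellner \cite{dw} bound a Beta
moment generating function by Gamma ones, using Jensen's inequality and the
independence in Fact~\ref{fact:gamma} below. That step extends to DPs, but it
leaves an optimization problem to solve before \eqref{eq:goal} is reached (see
Remark~\ref{rk:dual}).

Our aim is a proof of \eqref{eq:goal} in which nothing has to be optimized. We
take $\nu$ to be the mean of $X$ under the exponentially tilted law, and we
insert the density $d\nu_0/d\nu$ into the Markov--Krein identity. Both
ingredients are old. The identity is due to Cifarelli and Regazzini \cite{cr},
and its proof by Gamma variables is that of Tsilevich, Vershik and Yor
\cite{tvy}; see also \cite{james}. Evaluating a rate function at the mean of a
reweighted law is the idea behind Csisz\'ar's non-asymptotic Sanov bound
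\cite{csiszar}. Our contribution is to notice that together they give
\eqref{eq:goal} at once.

Section~\ref{sec:prelim} recalls the textbook material that we use.
Section~\ref{sec:bound} proves the bound from the identity, and
Section~\ref{sec:mk} proves the identity. Section~\ref{sec:app}, which is not
needed for \eqref{eq:goal}, applies the method to independent DPs.

\section{Gamma variables and mean measures}\label{sec:prelim}

The only property of Dirichlet vectors that we need is their usual construction
from Gamma variables. We read $\mathrm{Gamma}(0,1)$ as the point mass at $0$.

\begin{fact}[Gamma representation]\label{fact:gamma}
Let $a_1,\dots,a_k\ge0$ have sum $\alpha>0$, and let
$\gamma_i\sim\mathrm{Gamma}(a_i,1)$ be independent. Then
$T\triangleq\sum_i\gamma_i\sim\mathrm{Gamma}(\alpha,1)$ is independent of
$(\gamma_1/T,\dots,\gamma_k/T)\sim\Dir(a_1,\dots,a_k)$.
\end{fact}

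We write the Laplace transform of $\gamma\sim\mathrm{Gamma}(a,1)$ in the form
\begin{equation}\label{eq:laplace}
\E\big[e^{(1-y)\gamma}\big]=y^{-a},\qquad y>0.
\end{equation}

\begin{definition}[Mean measure]
The mean of a random probability measure $X$ under a probability $\Q$ is the
measure $\nu\in\cM_1(\Omega)$ given by $\nu(B)\triangleq\E_\Q[X(B)]$.
Equivalently, $\nu(g)=\E_\Q[X(g)]$ for every bounded measurable $g$.
\end{definition}

Since $\Dir(a_1,\dots,a_k)$ has mean $(a_i/\alpha)_i$, the mean of
$X\sim\DP(\alpha\nu_0)$ under $\PP$ is $\nu_0$.

\section{A bound through the tilted mean}\label{sec:bound}

In this section and the next, $X\sim\DP(\alpha\nu_0)$. We start from the
following identity, which is proved in Section~\ref{sec:mk}.

\begin{lemma}[Markov--Krein identity \cite{cr,tvy}]\label{lem:mk}
Let $C\ge1$ and let $h\colon\Omega\to[1/C,C]$ be measurable. Then
\[
\E\big[X(h)^{-\alpha}\big]=e^{-\alpha\nu_0(\log h)}.
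\]
\end{lemma}

For $h=d\nu_0/d\nu$, the right-hand side is $e^{-\alpha\KL{\nu_0}{\nu}}$. If
$\nu$ is the mean of $X$ under $\Q$, then $X(h)$ also has expectation $1$ under
$\Q$. These two observations give the theorem.

\begin{theorem}[Bound on the CGF]\label{th:main}
Let $f\colon\Omega\to\R$ be bounded and measurable, and let
$M\triangleq\E[e^{X(f)}]$. Let $\nu$ be the mean of $X$ under the tilted
probability $d\Q\triangleq M^{-1}e^{X(f)}\,d\PP$. Then
\[
\log M\le\nu(f)-\alpha\KL{\nu_0}{\nu}.
\]
In particular, \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
The density $d\Q/d\PP$ lies in $[1/C,C]$ for $C\triangleq e^{2\sup|f|}$, so
$\nu_0/C\le\nu\le C\nu_0$. Hence $h\triangleq d\nu_0/d\nu$ exists and can be
chosen with values in $[1/C,C]$. By Lemma~\ref{lem:mk} and the definition of
$\Q$,
\[
e^{-\alpha\KL{\nu_0}{\nu}}=\E\big[X(h)^{-\alpha}\big]
=M\,\E_\Q\big[e^{-X(f)}X(h)^{-\alpha}\big].
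\]
The function $(x,y)\mapsto e^{-x-\alpha\log y}$ is convex on
$\R\times(0,\infty)$, being the exponential of a convex function. Under $\Q$,
the bounded vector $(X(f),X(h))$ has expectation $(\nu(f),\nu(h))=(\nu(f),1)$.
Jensen's inequality therefore gives
\[
e^{-\alpha\KL{\nu_0}{\nu}}\ge M e^{-\nu(f)}.\qedhere
\]
\end{proof}

\begin{remark}
A continuous function on a compact metric space is bounded and Borel measurable,
so Theorem~\ref{th:main} contains \cite[Theorem~3.3]{source} in full. It also
names a measure that certifies the bound. For example, let
$Y\sim\mathrm{Beta}(a,b)$ and $\psi(\lambda)\triangleq\log\E[e^{\lambda Y}]$. The
tilted mean of $Y$ is $\psi'(\lambda)$, and the theorem on a two-point space
says that
\[
\psi(\lambda)\le\lambda\psi'(\lambda)
-(a+b)\,\mathrm{kl}\Big(\frac{a}{a+b},\psi'(\lambda)\Big),\qquad\lambda\in\R,
\]
where $\mathrm{kl}(p,q)\triangleq\KL{\mathrm{Ber}(p)}{\mathrm{Ber}(q)}$.
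\end{remark}

\begin{remark}\label{rk:dual}
To see what the tilt saves, let us carry the argument of \cite{dw} over to DPs.
Let $T\sim\mathrm{Gamma}(\alpha,1)$ be independent of $X$. For
$c>\sup f-\alpha$, put $h_c\triangleq1-(f-c)/\alpha$. Jensen's inequality in
$T$, then \eqref{eq:laplace} and Lemma~\ref{lem:mk}, give
\[
Me^{-c}\le\E\big[e^{(1-X(h_c))T}\big]=e^{-\alpha\nu_0(\log h_c)}.
\]
To obtain \eqref{eq:goal} from this, one wants $c$ such that $h_c^{-1}d\nu_0$ is
a probability measure. There may be no such $c$: if $\nu_0$ is uniform on
$[0,1]$ and $f(\omega)=-3\alpha\sqrt\omega$, the total mass is always below
$2/3$. One must then treat a boundary case, or discretize $f$ before solving for
$c$, or invoke a duality formula such as the one in \cite{honda}. The tilted
mean is a probability measure by construction, so this step disappears.
\end{remark}

\section{Markov--Krein identity for DPs}\label{sec:mk}

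\begin{proof}[Proof of Lemma~\ref{lem:mk}]
Suppose first that $h$ takes the value $h_i$ on $B_i$, for a measurable
partition $B_1,\dots,B_k$. Apply Fact~\ref{fact:gamma} with
$a_i=\alpha\nu_0(B_i)$. The variable $Y\triangleq\sum_ih_i\gamma_i/T$ has the
law of $X(h)$ and is independent of $T$. Using \eqref{eq:laplace} first for $T$
given $Y$, and then for each $\gamma_i$, we get
\[
\E\big[Y^{-\alpha}\big]=\E\big[e^{(1-Y)T}\big]
=\E\Big[\prod_{i=1}^ke^{(1-h_i)\gamma_i}\Big]
=\prod_{i=1}^kh_i^{-a_i}=e^{-\alpha\nu_0(\log h)}.
\]
A general $h$ is a uniform limit of such functions with values in $[1/C,C]$, and
both sides of the identity pass to the limit by bounded convergence.
\end{proof}

This completes the proof of \eqref{eq:goal}.

\section{Application to sums of independent DPs}\label{sec:app}

In \cite[Corollary~3.7]{source}, confidence regions for independent DPs are
deduced from \eqref{eq:goal} by Lagrangian duality and Sion's minimax theorem,
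and are then applied to Combinatorial Thompson Sampling. We can reach them
directly by taking $\Q$ to be a conditional probability, as Csisz\'ar
\cite{csiszar} did for empirical measures. Throughout this section,
$X_j\sim\DP(\alpha_j\nu_j)$, $j=1,\dots,r$, are independent.

\begin{proposition}\label{prop:event}
Let $A$ be an event with $\PP(A)>0$, and let $\mu_j$ be the mean of $X_j$ under
$\PP(\cdot\mid A)$. Then
\[
\PP(A)\le\exp\Big(-\sum_{j=1}^r\alpha_j\KL{\nu_j}{\mu_j}\Big).
\]
\end{proposition}

\begin{proof}
If $\nu_j(B)>0$, then $X_j(B)>0$ almost surely, so $\mu_j(B)>0$. Thus
$h_j\triangleq d\nu_j/d\mu_j$ exists. For $n\ge1$, put
$h_{j,n}\triangleq\min(h_j,n)+1/n$, so that $\mu_j(h_{j,n})\le1+1/n$.
Lemma~\ref{lem:mk}, independence and Jensen's inequality for the convex function
$(y_j)\mapsto\exp(-\sum_j\alpha_j\log y_j)$ give
\[
e^{-\sum_j\alpha_j\nu_j(\log h_{j,n})}
\ge\PP(A)\,\E\Big[\prod_jX_j(h_{j,n})^{-\alpha_j}\,\Big|\,A\Big]
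\ge\PP(A)\,(1+1/n)^{-\sum_j\alpha_j}.
\]
Now $\nu_j(\log h_{j,n})\ge\nu_j(\log\min(h_j,n))$, and the latter increases to
$\KL{\nu_j}{\mu_j}$. Monotone convergence applies here because
$\nu_j((\log h_j)^-)=\mu_j(h_j(\log h_j)^-)\le1/e$. Letting $n\to\infty$ proves
the claim.
\end{proof}

Define $\Kinf(\nu,u,f)\triangleq\inf\{\KL{\nu}{\mu}:\mu\in\cM_1(\Omega),\
\mu(f)\ge u\}$, with $\inf\emptyset=\infty$.

\begin{corollary}[{Confidence regions, \cite[Corollary~3.7]{source}}]
Let $f_1,\dots,f_r$ be bounded and measurable, and let
$S\triangleq\sum_jX_j(f_j)$. For $\delta\in(0,1)$, let $s_\delta$ be the
supremum of $\sum_j\mu_j(f_j)$ over all $(\mu_j)\in\cM_1(\Omega)^r$ such that
$\sum_j\alpha_j\KL{\nu_j}{\mu_j}\le\log(1/\delta)$. Then
$\PP(S>s_\delta)\le\delta$. Moreover, for every $u\in\R$,
\[
\PP(S\ge u)\le\exp\Big(-\inf_{u_1+\dots+u_r=u}\
\sum_{j=1}^r\alpha_j\Kinf(\nu_j,u_j,f_j)\Big).
\]
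\end{corollary}

\begin{proof}
The measures of Proposition~\ref{prop:event} satisfy
$\sum_j\mu_j(f_j)=\E[S\mid A]$. If $A=\{S>s_\delta\}$ had probability greater
than $\delta$, they would satisfy the constraint defining $s_\delta$, although
$\sum_j\mu_j(f_j)>s_\delta$. This contradiction proves the first claim.

For the second, take $A=\{S\ge u\}$, which we may assume has positive
probability. Then $\sum_j\mu_j(f_j)\ge u$, so there are numbers
$u_j\le\mu_j(f_j)$ with sum $u$. For these,
$\KL{\nu_j}{\mu_j}\ge\Kinf(\nu_j,u_j,f_j)$, and Proposition~\ref{prop:event}
gives the bound.
\end{proof}

\section{Conclusion}

The CGF bound of \cite{source} follows from the Gamma construction of Dirichlet
vectors and a single use of Jensen's inequality, once the reversed KL divergence
is evaluated at the tilted mean. The proof covers every bounded measurable
function on any measurable space. It bypasses the superadditivity of the CGF
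\cite[Lemma~3.2]{source}, which is a separate result that we neither use nor
reprove.

\end{document}
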